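\documentclass[12pt]{article}
\usepackage{indentfirst,amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Aggregating increasing impatience into present bias:\\ how large must the group be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.} A utilitarian group can be present-biased even when the impatience of every member is constant or increasing. We determine the least number of such members who can reproduce a given discount function exactly, up to a given finite horizon. The answer is an explicit one-dimensional recursion. It holds for a class of \emph{regular} discount functions, which contains every non-degenerate mixture of exponentials whose rates have finite variance. For the hyperbolic function $(1+ht)^{-\beta}$ and horizon $T$, a group of $n\ge2$ members suffices if and only if $1+hT<K\Lambda^{n-2}$, where $K$ and $\Lambda$ depend only on $\beta$.

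We also prove that a regular discount function can be reproduced at all dates by finitely many such members if and only if Prelec's index of decreasing impatience decays exponentially. For twice continuously differentiable discount functions with a positive, non-increasing rate, regular or not, we obtain a sharp bound on the decreasing impatience that $n$ members can create.

\newpage

\section{Introduction}

When a household or a committee is seen to be present-biased, the bias may belong to its members, or it may be a product of their disagreement. Jackson and Yariv \cite{JY} showed that an average of distinct exponential discount functions always exhibits present bias. Anchugina, Ryan and Slinko \cite{ARS} extended this result using Prelec's \cite{Prelec} comparative notion of decreasing impatience (DI): a mixture of distinct, comparable discount functions is strictly more DI than its least DI component. They close by asking what happens when the members exhibit increasing impatience (II), and observe that the mixture need not be II. Indeed, Gurland and Sethuraman \cite{GS} found mixtures of rapidly increasing failure rates that are eventually decreasing.

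These results give the direction of the effect of aggregation. To decide whether aggregation can explain an observed discount function, one also needs to know the possible size of the effect. Suppose, for example, that a group discounts by $1/(1+0.1t)$, with $t$ in years, and that none of its members has a discount rate that ever falls. It follows from our results that two people can produce this function exactly for about 26 years, but no longer. Three can do so for about 164 years, and four for about 830. No finite group can do so for ever.

Earlier representation results do not answer such questions. Sozou \cite{Sozou} and Weitzman \cite{W01} obtain hyperbolic discounting from a continuum of exponential discounters. Ebert, Wei and Zhou \cite{EWZ} study the class of all mixtures of exponentials, which they call weighted discount functions. By uniqueness of the Laplace transform, no finite mixture of exponentials is hyperbolic on any interval. Chambers, Echenique and Miller \cite{CEM} represent DI discount factors in discrete time by countable populations, using geometric means or market prices in place of utilitarian averages. In reliability theory, the usual approach is to specify the components and then study the shape of their mixture \cite{GS,BSW,BL}. We know of no earlier determination of the least number of II components for a prescribed mixture.

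Our main purpose is to find this number. We call a discount function smooth if it is twice continuously differentiable with a negative derivative. Proposition~\ref{any} shows that, on a finite horizon, \emph{every} smooth discount function is a finite mixture of strictly II ones. The restriction therefore lies in the size of the group. For any regular discount function (Definition~\ref{reg}), Theorem~\ref{main} gives critical horizons $T_n$ such that $n$ members suffice on $[0,T]$ if and only if $T<T_n$. No parametric form is imposed on the members. The regular class includes all generalized hyperbolic discount functions and their finite mixtures.

We then relate group size to Prelec's index of DI, $I$, and the rate of time preference, $r$. Theorem~\ref{infinite} shows that a regular discount function is a finite mixture of II functions at all dates exactly when $I$ decays exponentially. The last two theorems do not require regularity. Theorem~\ref{budget} shows that a smooth DI mixture of $n$ II functions satisfies $\int\sqrt{rI}\,dt\le\pi(n-1)$, and that this is sharp for every $n$. Theorem~\ref{asym} shows that, for five times continuously differentiable discount functions with $r,I>0$, the minimal group size is asymptotic to the same integral divided by $\sqrt{8\ln2}$ as the schedule of discount rates is stretched over a long horizon.

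\section{Preliminaries}

This section collects some facts about log-concavity, describes the aggregation problem, and introduces regular discount functions.

\subsection{Log-concavity}

A positive function $f$ is \emph{(strictly) log-concave} if $\ln f$ is (strictly) concave. By an \emph{exponential} we mean a function $Ae^{-at}$ with $A>0$ and $a\in\mathbb R$. A positive $C^1$ function which is (strictly) log-concave on each of finitely many consecutive intervals is (strictly) log-concave on their union. We use this without further comment.

\begin{lemma}\label{lc}
\begin{enumerate}[(i)]
\item If $q$ is integrable and log-concave on $(s,u)$, where $u\le\infty$, then $t\mapsto\int_t^u q$ is log-concave on $(s,u)$.
\item Let $q$ be continuous on a compact interval $[s,u]$, and positive but not log-concave on $(s,u)$. Then there are an exponential $R\ge q$ and points $x<y<z$ in $[s,u]$ such that $R(x)=q(x)$, $R(y)>q(y)$ and $R(z)=q(z)$.
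\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is standard \cite{Glaser,BB}. For (ii), choose $y\in(s,u)$ at which $\ln q$ lies strictly below one of its chords. The function $m(\theta)=\max_t q(t)e^{\theta(t-y)}$ is continuous and tends to infinity as $\theta\to\pm\infty$. Let $\theta$ minimize it, and put $R(t)=m(\theta)e^{-\theta(t-y)}$. Then $R\ge q$, and $R(y)>q(y)$ by the choice of $y$. If the compact set on which $R=q$ lay on one side of $y$, a small change in $\theta$ would reduce $m$.
\end{proof}

\subsection{Preferences and mixtures}

An outcome $x$ received at time $t\ge0$ has discounted utility $U(x)D(t)$, as in Fishburn and Rubinstein \cite{FR}. A \emph{discount function} $D\colon[0,\infty)\to(0,1]$ is continuous and strictly decreasing, with $D(0)=1$ and $D(t)\to0$. It is \emph{(strictly) DI} if it is (strictly) log-convex, and \emph{(strictly) II} if it is (strictly) log-concave. Thus II includes exponential discounting. For the behavioural meaning of these properties see \cite{Prelec,ARS}; in particular, strict DI is equivalent to present bias.

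All members of a group share the utility function $U$, which is held fixed. The utilitarian group then discounts by a \emph{mixture} $\sum_{j=1}^n\lambda_jD_j$, where $\lambda_j>0$ and $\sum_j\lambda_j=1$.

\begin{definition}
For $0<T<\infty$, let $N(D,T)$ be the least $n$ such that $D$ agrees on $[0,T]$ with a mixture of $n$ II discount functions. Define $N(D,\infty)$ in the same way, with agreement on $[0,\infty)$. The value is $\infty$ if there is no such $n$.
\end{definition}

To construct a mixture on $[0,T]$, it is enough to write $D=\sum_jf_j$ there, with each $f_j$ positive, $C^1$ and strictly log-concave, and $f_j'(0)\le0$. For we can continue $\ln f_j$ beyond $T$ by a tangent concave parabola. Then $f_j/f_j(0)$ is a $C^1$, strictly II discount function, and the weights $f_j(0)$ sum to one.

We call $D$ \emph{smooth} if it is $C^2$ and $D'<0$ on $[0,\infty)$. In this case we write
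\[
p=-D',\qquad r=\frac pD,\qquad \rho=-\frac{p'}p,\qquad I=\rho-r=-\frac{r'}r .
\]
Here $r$ is the \emph{rate of time preference}, $\rho$ is the \emph{rate of impatience}, and $I$ is Prelec's \emph{index of DI}. Note that $(\ln D)''=rI$.

\subsection{Regular discount functions}

\begin{definition}\label{reg}
A smooth discount function $D$ is \emph{regular} if, on $(0,\infty)$, it is $C^4$ and the function $W=D'D'''-(D'')^2$ is positive and log-convex.
\end{definition}

\begin{example}\label{weighted}
Let $D(t)=\int e^{-xt}\mu(dx)$, where $\mu$ is a probability distribution on $(0,\infty)$ with positive, finite variance. Then $D$ is smooth and
\[
W(t)=\frac12\iint xy(x-y)^2e^{-(x+y)t}\,\mu(dx)\mu(dy).
\]
This is positive, and it is log-convex by H\"older's inequality. Hence $D$ is regular. Gamma distributions $\mu$ give the \emph{generalized hyperbolic} discount functions $(1+ht)^{-\beta}$, with $h,\beta>0$.
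\end{example}

The second part of the next lemma is a rule of signs of the kind familiar from total positivity \cite{Karlin}.

\begin{lemma}\label{signs}
Let $D$ be regular.
\begin{enumerate}[(i)]
\item We have $\rho'<0$ on $(0,\infty)$ and $0<r<\rho$ on $[0,\infty)$. In particular, $r'<0$ and $D$ is strictly DI.
\item For real $A,B,a,b$, the function $p(t)-Ae^{-at}-Be^{-bt}$ cannot take the signs $-,+,-,+,-$ at five increasing points of $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $v=-\rho'$. Then $W=p^2v$, so $v>0$. If $\rho(t)\le0$ for some $t$, then $p$ increases from $t$ onwards, which is impossible for an integrable function. Hence $\rho>0$. Since $p(x)>p(t)e^{-\rho(t)(x-t)}$ for $x>t$, integration gives $D(t)>p(t)/\rho(t)$.

(ii) Suppose that these signs occur. Multiplying by $e^{at}$ and using the mean value theorem, we see that the operator $d/dt+a$ produces the signs $+,-,+,-$ on $(0,\infty)$. Applying $d/dt+b$ then produces $-,+,-$. The resulting function is $pH$, where $H=v+(\rho-a)(\rho-b)$. However,
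\[
H'=v'-v(2\rho-a-b)=v\,[(\ln W)'+a+b],
\]
and the bracket is non-decreasing. So $H$ cannot rise and later fall, a contradiction.
\end{proof}

\section{The Minimal Group on a Finite Horizon}

\subsection{Groups of unrestricted size}

We first show that, without a limit on its size, a group of II members can imitate any smooth discount function.

\begin{proposition}\label{any}
Let $D$ be smooth and $T<\infty$. Then $D$ agrees on $[0,T]$ with a finite mixture of $C^1$, strictly II discount functions.
\end{proposition}

\begin{proof}
Put $\tau=e^{-MD}$. Then $\tau'>0$, and $\tau''=M\tau(Mp^2+p')>0$ on $[0,T+1]$ when $M$ is large. Let $x_0=\tau(0)$, $x_1=\tau(T+1)$ and $\Phi(x)=-(\ln x)/M$, so that $D=\Phi\circ\tau$. Set $F(x)=\Phi(x_1)e^{\varepsilon(x_1-x)}$, with $\varepsilon>0$ so small that $q=F'-\Phi'$ is positive on $[x_0,x_1]$. The Bernstein polynomials
\[
w_j(x)=\binom mj\frac{(x-x_0)^j(x_1-x)^{m-j}}{(x_1-x_0)^m},\qquad j=0,\dots,m,
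\]
sum to one and satisfy $(\ln w_j)''\le-m/(x_1-x_0)^2$. For large $m$, each $qw_j$ is therefore log-concave, and so is $F_j(x)=\int_x^{x_1}qw_j$ by Lemma~\ref{lc}(i). We have $\Phi=F+\sum_jF_j$, and all the summands are positive and strictly decreasing on $[x_0,x_1)$. Their compositions with the strictly convex function $\tau$ are strictly log-concave and decreasing on $[0,T]$, and they sum to $D$.
\end{proof}

\subsection{Critical horizons}

For the rest of this section, $D$ is regular. For $a,b>0$ define
\[
E_{s,a}(t)=\frac{p(s)}a\,e^{-a(t-s)},\qquad
L_{u,b}(t)=D(u)+p(u)\int_t^ue^{b(u-x)}\,dx .
\]
We shall see that $E_{s,a}$ bounds the later contribution of the members whose rate at time $s$ is at least $a$. Similarly, $L_{u,b}$ bounds the earlier contribution of those whose rate at time $u$ is at most $b$. If $b\le\rho(u)$ and $t<u$, then
\begin{equation}\label{gap}
D(t)-L_{u,b}(t)=\int_t^u\bigl[p(x)-p(u)e^{b(u-x)}\bigr]dx>0,
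\end{equation}
since the strict decrease of $\rho$ makes the integrand positive for $x<u$.

Consider two conditions on a pair of dates $s\le u$:
\begin{align}
D&<E_{s,\rho(s)}+L_{u,\rho(u)}\quad\text{on }[s,u],\label{A}\\
D&<E_{s,\rho(s)}+L_{u,r(u)}\quad\text{on }[s,u].\label{B}
\end{align}
Let $\varphi(s)$ and $\psi(s)$ be the suprema of the dates $u\ge s$ satisfying \eqref{A} and \eqref{B}, respectively, and put $\varphi(\infty)=\psi(\infty)=\infty$.

\begin{lemma}\label{maps}
Each of \eqref{A} and \eqref{B} defines a relatively open subset of $\{(s,u):0\le s\le u\}$. Condition \eqref{A} holds if and only if $u<\varphi(s)$, and \eqref{B} holds if and only if $u<\psi(s)$. Moreover, $s<\psi(s)\le\varphi(s)$ for finite $s$.
\end{lemma}

\begin{proof}
Openness follows from continuity, and both conditions hold when $u=s$. If $b(u)$ denotes either $\rho(u)$ or $r(u)$, then for $t<u$
\[
\frac{\partial}{\partial u}L_{u,b(u)}(t)=p(u)\int_t^u\bigl[b(u)-\rho(u)+b'(u)(u-x)\bigr]e^{b(u)(u-x)}dx\le0 .
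\]
Hence each condition is preserved when $u$ is reduced. Finally, \eqref{B} implies \eqref{A} because $r<\rho$.
\end{proof}

The \emph{critical horizons} of $D$ are $T_1=0$ and
\[
T_n=\psi(\sigma_{n-1})\quad(n\ge2),\qquad\text{where }\sigma_1=0\text{ and }\sigma_{k+1}=\varphi(\sigma_k).
\]
They may be infinite. Our main result is the following.

\begin{theorem}\label{main}
Let $D$ be regular, $0<T<\infty$ and $n\ge1$. Then $D$ agrees on $[0,T]$ with a mixture of $n$ II discount functions if and only if $T<T_n$. In that case they can all be chosen $C^1$ and strictly II. Consequently,
\[
N(D,T)=\min\{n:T<T_n\}.
\]
\end{theorem}

The case $n=1$ is clear, since $D$ is strictly DI, so we assume $n\ge2$. The idea of the proof is that a member's rate of time preference never falls, while the group's rate of impatience $\rho$ does. Each member therefore crosses $\rho$ at most once, and we show that every step from $\sigma_k$ to $\sigma_{k+1}$ requires a crossing. Conversely, we construct a group whose members take turns, with one new member for each step.

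\subsection{Necessity}

Suppose that $D=\sum_{j=1}^nf_j$ on $[0,T]$, where $f_j=\lambda_jD_j$ and each $D_j$ is II. At an interior point, the right derivative of $f_j$ is at most its left derivative. Since the sum is differentiable, they are equal. It follows that each $f_j$ is $C^1$ on $[0,T]$, and that $r_j=-f_j'/f_j$ is continuous, non-negative and non-decreasing there. This remark uses only the smoothness of $D$. Put $p_j=r_jf_j$, so that $\sum_jp_j=p$.

\begin{lemma}\label{bounds}
Let $S\subseteq\{1,\dots,n\}$, $s,u\in[0,T]$ and $a,b>0$.
\begin{enumerate}[(i)]
\item If $r_j(s)\ge a$ for all $j\in S$, then $\sum_{j\in S}f_j\le E_{s,a}$ on $[s,T]$.
\item If $r_j(u)\le b$ for all $j\in S$, then $\sum_{j\in S}f_j\le L_{u,b}$ on $[0,u]$. The inequality is strict throughout if $S$ is not the whole group.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $f_j(t)\le f_j(s)e^{-a(t-s)}$ and $f_j(s)\le p_j(s)/a$; now sum over $S$. In (ii), for $x\le u$ we have $r_j(x)\le r_j(u)$ and $f_j(x)\le f_j(u)e^{b(u-x)}$. Thus $p_j(x)\le p_j(u)e^{b(u-x)}$, and
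\[
f_j(t)\le f_j(u)+p_j(u)\int_t^ue^{b(u-x)}dx .
\]
Sum over $S$, and note that $\sum_{j\in S}f_j(u)<D(u)$ if some member is omitted.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{main}]
Suppose that $T\ge T_n$, so that $\sigma_1<\dots<\sigma_{n-1}<T_n\le T$. The sets
\[
S(t)=\{j:r_j(t)\ge\rho(t)\}
\]
grow with $t$. If $S(0)$ were empty, so would be $S(u)$ for some small $u>0$. Lemma~\ref{bounds}(ii) would then give $D\le L_{u,\rho(u)}$ on $[0,u]$, contrary to \eqref{gap}. Hence $S(0)$ is non-empty.

Suppose that $S(\sigma_{k+1})=S(\sigma_k)$ for some $k\le n-2$. Apply part (i) of Lemma~\ref{bounds} to this set at $\sigma_k$, and part (ii) to its complement at $\sigma_{k+1}$. Adding the inequalities gives \eqref{A} for the pair $(\sigma_k,\varphi(\sigma_k))$, contrary to Lemma~\ref{maps}. Therefore $S(\sigma_{n-1})$ has at least $n-1$ elements.

Since $r$ is a weighted average of the $r_j$, some member $j$ has $r_j(T_n)\le r(T_n)<\rho(T_n)$. This member is outside $S(T_n)$, and so is the only member outside $S(\sigma_{n-1})$. Lemma~\ref{bounds} now gives \eqref{B} for the pair $(\sigma_{n-1},\psi(\sigma_{n-1}))$, again contrary to Lemma~\ref{maps}.
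\end{proof}

\subsection{Sufficiency}

The key step is to show that, when \eqref{A} or \eqref{B} holds, two members can supply the whole decline of $D$ between $s$ and $u$. The first supplies all of it at $s$, and the second all of it at $u$.

\begin{lemma}\label{handover}
Let $0\le s<u$ and $0<b\le\rho(u)$, and suppose that $D<E_{s,\rho(s)}+L_{u,b}$ on $[s,u]$. Then there are a number $a>\rho(s)$ and $C^1$, piecewise $C^2$ functions $f,g$ on $[s,u]$ such that:
\begin{enumerate}[(i)]
\item $f'+g'=D'$;
\item $f$ is positive and log-concave on $[s,u)$, with $f(s)=p(s)/a$ and $f'(s)=-p(s)$; also $f=D-L_{u,b}$ near $u$, so that $f(u)=f'(u)=0$;
\item $g$ is positive and log-concave, with $g(u)=p(u)/b$, $g'(s)=0$, $g''(s)<0$, and $g'<0$ on $(s,u]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=D-L_{u,b}$ and $Q(t)=p(u)e^{b(u-t)}$, so that $G'=Q-p$. By \eqref{gap}, $G>0$ on $[s,u)$. The function $E_{s,a}$ decreases to zero on $[s,u]$ as $a\to\infty$. Hence there is a largest $a$ such that $G\le E_{s,a}$ on $[s,u]$, and $a>\rho(s)$. Write $E=E_{s,a}$ and $P=-E'$. Then $P(s)=p(s)$, and $P<p$ on $(s,u]$ because $a>\rho$ there.

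By the choice of $a$, the non-negative function $E-G$ vanishes at some point $m$. Its derivative $p-P-Q$ is negative at both $s$ and $u$. Thus $m\ne s$, and $m\ne u$ since $G(u)=0$. So $m$ is interior and $p(m)=P(m)+Q(m)$. We claim that
\begin{equation}\label{below}
p-P\le Q\quad\text{on }[s,m].
\end{equation}
If $(E-G)'(x)>0$ at some $x\in(s,m)$, then $E-G$ must later fall to reach zero at $m$, and then rise to be positive at $u$. Hence $p-P-Q$ takes the signs $-,+,-,+,-$, contrary to Lemma~\ref{signs}(ii). This proves \eqref{below}.

Now define
\[
f=\begin{cases}E&\text{on }[s,m],\\ G&\text{on }[m,u],\end{cases}\qquad
q=\begin{cases}p-P&\text{on }[s,m],\\ Q&\text{on }[m,\infty),\end{cases}\qquad
g(t)=\int_t^\infty q .
\]
Then $f$ and $g$ are $C^1$, and $g''(s)=(\rho(s)-a)p(s)<0$. All the assertions are immediate except log-concavity.

\emph{Log-concavity of $g$.} Since $q$ is an exponential on $[m,\infty)$, by Lemma~\ref{lc}(i) it is enough to prove that $q$ is log-concave on $(s,u)$. Suppose not, and take $R\ge q$ and $x<y<z$ from Lemma~\ref{lc}(ii). We have $x>s$, as $q(s)=0$. By \eqref{below}, $q\le Q$. So $R\le Q$ at $x$ and $z$, and hence on $[x,z]$, both functions being exponentials. It follows that $q(y)<Q(y)$, so $y<m$. If $z>m$, then $q(m)\le R(m)\le Q(m)=q(m)$, and we may replace $z$ by $m$. Thus we may assume $z\le m$. Finally, $R(u)\ge q(u)=p(u)$. For $\theta<1$ close to one, $p-P-\theta R$ therefore takes the signs $-,+,-,+,-$ at $s,x,y,z,u$. This contradicts Lemma~\ref{signs}(ii).

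\emph{Log-concavity of $f$.} Suppose that it fails, and take $R\ge f$ and $x<y<z$ from Lemma~\ref{lc}(ii). Here $z<u$. Since $f\le E$, we have $R\le E$ on $[x,z]$. As before, it follows that $y>m$, and we may assume $x\ge m$. The function $R-G$ is then zero at $x$ and $z$ and positive at $y$ and $u$. So its derivative $p-Q+R'$ takes the signs $+,-,+$ inside $(x,u)$.

The exponential $R/E$ is at least one at $s$ and at most one at $x>s$. Hence $-R'/R\ge a$, and $-R'(s)\ge aE(s)=p(s)$. It follows that $p-Q+R'$ is negative at $s$. At $u$ it equals $R'(u)$, which is also negative. This again contradicts Lemma~\ref{signs}(ii).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Let $T<T_n$. We first find dates $0=s_1<\dots<s_n$, with $s_n>T$, such that $(s_k,s_{k+1})$ satisfies \eqref{A} for $k\le n-2$ and $(s_{n-1},s_n)$ satisfies \eqref{B}. Suppose inductively that $\sigma_k$ is a limit of possible values of $s_k$. If $\sigma_k$ is finite, the openness in Lemma~\ref{maps} shows that every point of $(\sigma_k,\sigma_{k+1})$ is a possible value of $s_{k+1}$. If $\sigma_k=\infty$, then $s_{k+1}$ can be arbitrarily large. The same argument with $\psi$ shows that $T_n$ is a limit of possible values of $s_n$, so the required dates exist.

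Put $b_k=\rho(s_k)$ for $2\le k\le n-1$. Choose $b_n\in(0,r(s_n))$ so close to $r(s_n)$ that \eqref{B} remains true with $b_n$ in place of $r(s_n)$. For $k<n$, apply Lemma~\ref{handover} on $J_k=[s_k,s_{k+1}]$ with $b=b_{k+1}$, and call the results $a_k$, $f_k$ and $g_{k+1}$. Put $a_n=r(s_n)$. Then
\[
c_k=p(s_k)\Bigl(\frac1{b_k}-\frac1{a_k}\Bigr)>0\qquad(2\le k\le n).
\]
For $k=1,\dots,n$ define $M_k$ on $[0,s_n]$ as follows, omitting the first two lines when $k=1$ and the last two when $k=n$:
\[
M_k=\begin{cases}
g_k(s_{k-1})-c_k&\text{on }[0,s_{k-1}],\\
g_k-c_k&\text{on }J_{k-1},\\
f_k&\text{on }J_k,\\
0&\text{on }[s_{k+1},s_n].
\end{cases}
\]
By Lemma~\ref{handover}, the values and first derivatives match at each junction, and $\sum_kM_k'=D'$. Also $\sum_kM_k(s_n)=p(s_n)/a_n=D(s_n)$. Hence $\sum_kM_k=D$.

On $J_{k-1}$ we have $M_k\ge p(s_k)/a_k>0$. The inequality $g_kg_k''\le(g_k')^2$ gives
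\[
(\ln M_k)''\le-\frac{c_k(g_k')^2}{g_kM_k^2}.
\]
This is negative except at $s_{k-1}$, where $(\ln M_k)''=g_k''/M_k<0$. By piecewise continuity, there is a $\delta>0$ such that
\begin{equation}\label{slack}
(\ln M_k)''\le-\delta\quad\text{on }J_{k-1},\qquad 2\le k\le n.
\end{equation}
Thus each $M_k$ is non-increasing, and log-concave where it is positive. It remains to remove the intervals on which $M_k$ is constant or zero. Inequality \eqref{slack} leaves room to do this without changing the sum or the number of members. The details are in Section~\ref{perturb} of the Appendix.
\end{proof}

\subsection{Hyperbolic discount functions}

For hyperbolic discounting the recursion can be solved.

\begin{corollary}\label{hyp}
Let $D(t)=(1+ht)^{-\beta}$, with $h,\beta>0$. There are constants $1<K\le\Lambda\le12$, depending only on $\beta$, such that for $n\ge2$ and $0<T<\infty$,
\[
N(D,T)\le n\quad\text{if and only if}\quad 1+hT<K\Lambda^{n-2}.
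\]
\end{corollary}

\begin{proof}
Put $k=\beta+1$, $x=(1+ht)/(1+hs)$ and $y=(1+hu)/(1+hs)$. After division by $D(s)$, conditions \eqref{A} and \eqref{B} state that, for all $x\in[1,y]$,
\begin{align}
x^{-\beta}&<\frac\beta k\,e^{-k(x-1)}+y^{-\beta}\,\frac{1+\beta e^{k(1-x/y)}}k,\label{Ah}\\
x^{-\beta}&<\frac\beta k\,e^{-k(x-1)}+y^{-\beta}e^{\beta(1-x/y)},\label{Bh}
\end{align}
respectively. Let $\Lambda$ and $K$ be the corresponding suprema of the admissible $y$. Then $1+h\varphi(s)=\Lambda(1+hs)$ and $1+h\psi(s)=K(1+hs)$, so $1+hT_n=K\Lambda^{n-2}$.

It remains to check that $\Lambda\le12$. Take $y=12$ and $x=4$. By \eqref{gap}, the left side of \eqref{Ah} exceeds its last term by
\[
\beta\int_4^{12}z^{-k}\Bigl[1-\Bigl(\frac z{12}e^{1-z/12}\Bigr)^k\Bigr]dz\ \ge\ \beta(2-\sqrt e)\,6^{-k}\ >\ \beta e^{-3k},
\]
where we have kept only the integral over $[4,6]$. So \eqref{Ah} fails.
\end{proof}

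In particular, $N(D,T)>1+\log_{12}(1+hT)$ for every $\beta$. This bound depends only on $h$, the parameter that determines the DI class of $D$.

\begin{example}
For proportional hyperbolic discounting ($\beta=1$), numerical evaluation of \eqref{Ah} and \eqref{Bh} gives $\Lambda\approx4.82$ and $K\approx3.61$. Two II members can therefore match $D$ until it falls to about $0.28$, three until about $0.057$, and four until about $0.012$. Taking $h=0.1$ gives the figures in the Introduction.
\end{example}

\section{Group Size and the Index of DI}

\subsection{The infinite horizon}

Weitzman \cite{W98} showed that the long-run rate of a mixture is the lowest of its components' long-run rates. The next theorem shows that the speed at which the rate converges decides whether a finite II group can lie behind a regular discount function.

\begin{theorem}\label{infinite}
Let $D$ be regular. Then $N(D,\infty)<\infty$ if and only if $I(t)=O(e^{-\gamma t})$ for some $\gamma>0$. For the functions in Example~\ref{weighted}, this holds if and only if the least point of the support of $\mu$ is isolated.
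\end{theorem}

\begin{proof}
Let $r_\infty$ be the limit of the decreasing function $r$.

Suppose first that $D=\sum_jf_j$ on $[0,\infty)$, with finitely many $f_j$, each a positive multiple of an II discount function. Each share $f_j/D$ is log-concave, so it is either non-decreasing or decays exponentially. Let $S$ be the set of members with non-decreasing shares. The remaining shares sum to at most $Ce^{-\gamma t}$ for some $C,\gamma>0$, so $S$ is non-empty.

For $j\in S$ we have $r_j\le r$. Since $r_j$ is non-decreasing, this gives $r_j\le r_\infty$. Hence $r_\infty>0$, and $e^{r_\infty t}f_j(t)$ is non-decreasing. For $u>t$ we obtain
\[
e^{r_\infty u}D(u)\ \ge\ e^{r_\infty t}\sum_{j\in S}f_j(t)\ \ge\ (1-Ce^{-\gamma t})\,e^{r_\infty t}D(t).
\]
Taking logarithms and letting $u\to\infty$ gives
\begin{equation}\label{fast}
\int_t^\infty(r-r_\infty)=O(e^{-\gamma t}).
\end{equation}
By monotonicity $r(t)-r_\infty=O(e^{-\gamma t})$, and the same bound holds for $\int_t^\infty I=\ln(r(t)/r_\infty)$. As $\rho=r+I$ is decreasing,
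\[
I(t+1)\le\int_t^{t+1}\rho\ -r_\infty\le r(t)-r_\infty+\int_t^\infty I=O(e^{-\gamma t}).
\]

Conversely, let $I=O(e^{-\gamma t})$. Then $r_\infty>0$, and we may assume $\gamma<r_\infty$. Choose $T$ so large that $rI\le\frac14\gamma^2e^{-\gamma(t-T)}$ for $t\ge T$. The function $e^{\gamma t}D(t)$ is a smooth discount function. By Proposition~\ref{any}, on $[0,T]$ it is a finite sum of positive, strictly decreasing, log-concave $C^1$ functions $Z_j$. Continue each $Z_j$ beyond $T$ by its tangent exponential, and put $V=D/\sum_jZ_j$. Then $V$ is $C^1$ and equals $e^{-\gamma t}$ on $[0,T]$. For $t>T$ we have $(\ln V)''\le rI$, because a sum of exponentials is log-convex.

We remove this remaining convexity with logistic weights.\footnote{Bar-Lev and Letac \cite{BL} use the same comparison of curvatures, in the opposite direction, to show that certain two-component mixtures have increasing failure rates.} Let $\ell(t)=1/(1+e^{-\gamma(t-T)})$. Both $\ln\ell$ and $\ln(1-\ell)$ have second derivative $-\gamma^2\ell(1-\ell)$, which is negative everywhere and at most $-\frac14\gamma^2e^{-\gamma(t-T)}$ for $t\ge T$. Hence $V\ell$ and $V(1-\ell)$ are log-concave. Their derivatives at zero are negative, so they decrease. Therefore
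\[
D=\sum_jZ_jV\ell+\sum_jZ_jV(1-\ell)
\]
expresses $D$ as a finite mixture of II discount functions.

Finally, let $D$ be as in Example~\ref{weighted}. If $N(D,\infty)<\infty$, then \eqref{fast} gives $\int e^{-(x-r_\infty)t}\mu(dx)=A+O(e^{-\gamma t})$ with $A>0$. So $\mu$ has no mass below $r_\infty$, an atom at $r_\infty$, and no mass in $(r_\infty,r_\infty+\gamma)$. Conversely, if the least point $x_0$ of the support is isolated, then it is an atom, so $r\ge x_0>0$. Now $rI$ is the variance of the distribution $e^{-xt}\mu(dx)/D(t)$. It is at most $\mu(\{x_0\})^{-1}\int(x-x_0)^2e^{-(x-x_0)t}\mu(dx)$, which decays exponentially.
\end{proof}

Our results also apply to members with a limited amount of DI. By \cite{Prelec}, a discount function $B$ is (weakly) more DI than $D_j$ if and only if $\ln B(D_j^{-1}(e^z))$ is convex. Passing to the inverse function, this says that
\[
D_j^B(\tau)=D_j\bigl(B^{-1}(e^{-\tau})\bigr)
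\]
is II. This change of time commutes with mixing. Thus the least number of members, each at most as DI as $B$, who can reproduce $D$ on $[0,T]$ is $N(D^B,-\ln B(T))$. Theorem~\ref{main} determines it whenever $D^B$ is regular. On the infinite horizon there is a sharp contrast between allowing no individual DI and allowing a little.

\begin{corollary}
The function $D(t)=(1+ht)^{-\beta}$ is not a finite mixture of II discount functions. However, for every $h_0\in(0,h)$, it is a finite mixture on $[0,\infty)$ of discount functions that are at most as DI as $B(t)=(1+h_0t)^{-1}$.
\end{corollary}

\begin{proof}
The first claim holds because $I(t)=h/(1+ht)$. For the second, put $\theta=h_0/h$. Then
\[
D^B(\tau)=\theta^\beta e^{-\beta\tau}\bigl(1-(1-\theta)e^{-\tau}\bigr)^{-\beta}.
\]
This is a mixture of exponentials with rates $\beta,\beta+1,\dots$ and negative binomial weights. The least rate is isolated, so Theorem~\ref{infinite} applies.
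\end{proof}

\subsection{Discount functions that need not be regular}

Theorem 1 of \cite{ARS} bounds the DI of a mixture from below. The following result bounds it from above when the members are II.

\begin{theorem}\label{budget}
Let $D$ be smooth and DI, and suppose that it agrees on $[0,T]$ with a mixture of $n$ II discount functions. Then
\[
\int_0^T\sqrt{r(t)I(t)}\,dt\le\pi(n-1).
\]
For each $n$, the right side cannot be replaced by a smaller constant.\footnote{For exponential members, the inequality can also be deduced from Descartes' rule of signs and the arc-length formula of Edelman and Kostlan \cite{EK} for the expected number of zeros of a random sum.}
\end{theorem}

\begin{proof}
Write $D=\sum_jf_j$ and $w_j=f_j/D$, so that $w_j'=w_j(r-r_j)$. For $z\in\mathbb R^n$ put $\|z\|^2=\sum_jz_j^2/w_j$. Almost everywhere $f_j''\le r_j^2f_j$, and therefore
\[
rI=\frac{D''}D-r^2\le\sum_jw_j(r_j-r)^2=\|w'\|^2 .
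\]
Let $e_j$ be the $j$th unit vector. Since $\sum_jw_j'=0$, we have $w'=\sum_jw_j'(e_j-w)$. Also $\|e_j-w\|^2=(1-w_j)/w_j$. The triangle inequality gives
\[
\sqrt{rI}\le\sum_j\Bigl|\frac d{dt}\Gamma(w_j)\Bigr|,\qquad\text{where }\ \Gamma(x)=\int_0^x\sqrt{\frac{1-y}y}\,dy .
\]
The function $\Gamma$ is increasing and concave with $\Gamma(1)=\pi/2$, so $\Gamma(x)\ge\pi x/2$. Each $w_j$ is log-concave, hence unimodal. The total variation of $\Gamma(w_j)$ is thus at most $\pi-\frac\pi2w_j(0)-\frac\pi2w_j(T)$. Summing over $j$ proves the inequality.

For sharpness, take exponential members with rates $n+1-j$ and weights proportional to $e^{-Mj^2}$, and let $T=2Mn$. Then $\sqrt{rI}=\|w'\|$, which is twice the speed of the curve $(\sqrt{w_1},\dots,\sqrt{w_n})$ on the unit sphere. At time $2Mk$ the share $w_j$ is proportional to $e^{-M(j-k)^2}$, so the curve approaches $e_k$ as $M\to\infty$. Its length is therefore at least $(n-1)\pi/2-o(1)$.
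\end{proof}

The same integral governs the size of large groups. Suppose that a schedule of discount rates $r(t)$ on $[0,T]$ is stretched to $r(t/c)$ on $[0,cT]$. The discount function becomes $D(t/c)^c$, and after a change of time unit the minimal group size is $N(D^c,T)$.

\begin{theorem}\label{asym}
Let $0<T<\infty$, and let $D$ be a discount function which is $C^5$, with $r>0$ and $I>0$, on $[0,T]$. Then
\[
\lim_{c\to\infty}\frac{N(D^c,T)}{\sqrt c}=\frac1{\sqrt{8\ln2}}\int_0^T\sqrt{r(t)I(t)}\,dt .
\]
\end{theorem}

\begin{proof}
See the Appendix. After a modification beyond $T$, all large powers of $D$ are regular, so Theorem~\ref{main} applies to them.
\end{proof}

\section{Discussion}

On a finite horizon, the hypothesis that a group's present bias is due entirely to aggregation places no restriction on a smooth collective discount function. It becomes restrictive once the size of the group is known. For regular discount functions, Theorem~\ref{main} gives its complete content. If a utilitarian group of $n$ people discounts by $D$ up to a finite horizon $T\ge T_n$, then some member is not II. If $T<T_n$, the collective discount function on $[0,T]$ cannot exclude the possibility that all of them are strictly II.

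A discount function is also a survival function, and II then means an increasing failure rate. Our results therefore solve, for regular survival functions, the inverse of the problem studied by Gurland and Sethuraman \cite{GS}. They give the least number of ageing subpopulations, with positive and strictly decreasing survival functions, whose pooled lifetimes follow a prescribed law up to age $T$. Corollary~\ref{hyp} is the case of the Pareto (Lomax) law.

Two questions remain open. We have no exact formula for $N(D,T)$ outside the regular class, and Theorem~\ref{infinite} decides whether $N(D,\infty)$ is finite without giving its value. Note also that, in the minimal groups we construct, all members but one have an initial discount rate of zero. If members must belong to a narrower family of II functions, our lower bounds remain valid but need not be attained.

\section{Appendix}

\subsection{Completion of the proof of Theorem~\ref{main}}\label{perturb}

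Fix $T'$ with $\max\{T,s_{n-1}\}<T'<s_n$. We work on $[0,T']$, and replace $J_{n-1}$ by $[s_{n-1},T']$. All functions below are $C^1$ and piecewise $C^2$. Convergence means uniform convergence of the functions, their first derivatives and their one-sided second derivatives, as a parameter $\eta$ decreases to zero.

\emph{Step 1: removing zeros and flat parts.} The functions $M_{n-1}$ and $M_n$ are positive on $[0,T']$; for these put $\widehat M_k=M_k$. Let $k\le n-2$ and $u=s_{k+1}$. Just to the left of $u$ we have $M_k=G$, where $G=D-L_{u,\rho(u)}$ satisfies
\[
G(u)=G'(u)=G''(u)=0,\qquad G'''(u)=p(u)\rho'(u)<0 .
\]
Let $\widehat M_k$ equal $M_k$ up to $u-\eta$, and the tangent exponential at that point afterwards. On $[u-\eta,T']$, this exponential and its first two derivatives are bounded in absolute value by $G$, $|G'|$ and $(G')^2/G$, evaluated at $u-\eta$. These are $O(\eta^3)$, $O(\eta^2)$ and $O(\eta)$. Hence $\widehat M_k$ is positive and log-concave, and converges to $M_k$.

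For every $k$ put $Y_k=e^{-\eta t^2}\widehat M_k$. Then $Y_k$ is positive and strictly log-concave, and converges to $M_k$. It has the same value and derivative as $M_k$ at zero.

\emph{Step 2: restoring the sum.} Put $X_1=Y_1$. For $k=2,\dots,n$ in turn, define
\begin{equation}\label{X}
X_k=D-\sum_{j<k}X_j-\sum_{j>k}Y_j
\end{equation}
on $[0,s_k]$ if $k<n$, and on $[0,T']$ if $k=n$. Since $\sum_jM_j=D$, induction shows that $X_k$ converges to $M_k$ on this interval. For $k<n$, continue $X_k$ beyond $s_k$ as $e^{\alpha_k+\beta_kt}Y_k$, with the constants chosen to make it $C^1$. As $M_k(s_k)>0$, this is possible for small $\eta$, and $\alpha_k,\beta_k\to0$. Thus $X_k$ converges to $M_k$ on all of $[0,T']$, which completes the induction. The case $k=n$ of \eqref{X} gives $\sum_kX_k=D$.

For $k\ge3$, equation \eqref{X} for $k-1$ shows that $X_k=Y_k$ on $[0,s_{k-1}]$. For $k\ge2$, inequality \eqref{slack} shows that $X_k$ is positive and strictly log-concave on $J_{k-1}$ when $\eta$ is small. Beyond $s_k$, it is $Y_k$ times an exponential. Hence every $X_k$ is positive and strictly log-concave on $[0,T']$. Finally, \eqref{X} gives $X_k'(0)=M_k'(0)\le0$. As explained in Section 2.2, the $X_k$ yield the required mixture of $n$ strictly II discount functions. \qed

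\subsection{Proof of Theorem~\ref{asym}}

The number $N(D^c,T)$ does not depend on the values of $D$ beyond $T$. We may therefore extend $r$ to a positive $C^4$ function on $[0,\infty)$, with $r'<0$, which equals $\alpha/(1+t)$ for some $\alpha>0$ and all large $t$. Put $\kappa=-r'=rI$.

The function $D^c$ has rate of time preference $cr$ and rate of impatience $\rho_c=cr+I$. Let $W_c$ be its function $W$, and put $v_c=-\rho_c'=c\kappa-I'$. Where $v_c>0$, we have $W_c>0$ and
\[
(\ln W_c)''=2v_c+(\ln v_c)'' .
\]
On a compact interval, $v_c/c\to\kappa>0$ in $C^2$, so the right side is positive for large $c$. On the tail where $r=\alpha/(1+t)$, the function $W_c$ is a positive multiple of a negative power of $1+t$. Hence $D^c$ is regular for large $c$.

Consider \eqref{A} and \eqref{B} for $D^c$, with $s\in[0,T]$ and
\[
t=s+\frac x{\sqrt{c\kappa(s)}},\qquad u=s+\frac\ell{\sqrt{c\kappa(s)}},\qquad 0\le x\le\ell .
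\]
For fixed $\ell$, uniformly in $s$ and $x$,
\[
\frac{E_{s,\rho_c(s)}(t)}{D^c(t)}=\frac{cr(s)}{\rho_c(s)}\exp\Bigl(c\int_s^tr-\rho_c(s)(t-s)\Bigr)\longrightarrow e^{-x^2/2}.
\]
Similarly, for $b=\rho_c(u)$ or $b=cr(u)$,
\[
\frac{L_{u,b}(t)}{D^c(t)}=\Bigl(1-\frac{cr(u)}b\Bigr)\frac{D^c(u)}{D^c(t)}+\frac{cr(u)}b\exp\Bigl(b(u-t)-c\int_t^ur\Bigr)\longrightarrow e^{-(\ell-x)^2/2}.
\]
Let $m(\ell)$ be the minimum of $e^{-x^2/2}+e^{-(\ell-x)^2/2}$ over $[0,\ell]$. For large $c$, both conditions hold if $m(\ell)>1$, and both fail if $m(\ell)<1$.

Put $\ell_*=\sqrt{8\ln2}$. Taking $x=\ell/2$ shows that $m(\ell)<1$ for $\ell>\ell_*$. When $\ell=\ell_*$ and $x=\ell_*(1+y)/2$, with $|y|\le1$, the function being minimized is $2^{-y^2}\cosh(y\ln4)$. Its logarithm is concave in $y^2$, since $(\tanh z)/z$ decreases for $z>0$. The logarithm is zero at $y=0$ and equals $\ln(17/16)$ at $y=\pm1$. Hence $m(\ell_*)=1$, and it follows that $m(\ell)>1$ for $\ell<\ell_*$.

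By Lemma~\ref{maps}, both $\varphi(s)-s$ and $\psi(s)-s$ equal $(\ell_*+o(1))/\sqrt{c\kappa(s)}$, uniformly in $s\in[0,T]$. The integral of $\sqrt\kappa$ over each step of the recursion is therefore $(\ell_*+o(1))/\sqrt c$. So the least $n$ with $T_n>T$ is $(1+o(1))\,\ell_*^{-1}\sqrt c\int_0^T\sqrt\kappa$, and Theorem~\ref{main} completes the proof. \qed

\end{document}
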